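# Convergence of the Partially Inertial Customized Douglas–Rachford Splitting Method for a Class of Nonconvex Structured Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, He and Han proposed a partially inertial customized Douglas–Rachford method for minimizing a convex quadratic plus a convex function under a linear equation and two set constraints. They left open its convergence rate and its extension to nonconvex or nonquadratic objectives. We analyze the same iteration after an arbitrary function with Lipschitz gradient is added to each term. We assume that the objective is bounded below on the feasible set and that a stability modulus $\kappa$ is finite. The latter holds whenever the sets and the nonsmooth term are polyhedral. We also require the relaxation factor to lie below the classical inertial threshold, and the proximal parameter to satisfy two bounds that can always be met by rescaling the equation. Then the KKT residuals are square summable from every starting point. In the polyhedral case with bounded sublevel sets, the whole primal–dual sequence converges for subanalytic objectives, and converges linearly for piecewise quadratic ones, without any rank condition or constraint qualification. Divergent examples show that the order $\kappa^{-2}$ in our bound is optimal, and that the relaxation range in the original theorem is invalid even for convex problems.

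**Keywords** Douglas–Rachford splitting · Inertial method · Nonconvex optimization · Polyhedral constraints · Linear convergence

## 1 Introduction

This paper studies the problem

$$\min_{x,y}\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are closed convex sets, $M:=[A\ \ B]\neq0$, and

$$f=f_0+f_1,\qquad g=g_0+g_1,\qquad f_0(x)=\tfrac12\|Kx-d\|^2 .\tag{1.2}$$

The function $g_0:\mathbb R^{n_2}\to\mathbb R$ is convex. The functions $f_1$ and $g_1$ have $L$-Lipschitz gradients and need not be convex. We assume throughout that (1.1) is feasible and has a finite infimum. Three examples motivate the terms $f_1$ and $g_1$.

- *Constrained sparse regression.* The SCAD and MCP penalties have the form $\mu\|y\|_1+g_1(y)$ with $g_1$ piecewise quadratic and $\nabla g_1$ Lipschitz. Least squares with such a penalty and with sign, box or sum constraints fits (1.1) through the equation $x-y=0$.
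- *Robust image restoration.* Here $f$ is a smooth nonconvex loss such as the Cauchy loss, $\mathcal X$ is the box of pixel values, $y$ is the discrete gradient of $x$, and $g=\mu\|\cdot\|_1$.
- *Indefinite quadratic programming.* Here $f$ and $g$ are arbitrary quadratics and the sets are boxes.

For convex problems, Han et al. [5] introduced the customized Douglas–Rachford splitting method (CDRSM). It uses the proximal maps of $f,g$ and the projections onto $\mathcal X,\mathcal Y$ separately. Qu, He and Han [12] added an inertial step with parameter $\tau$ to $x$ and to the multiplier. Their Theorem 1 asserts convergence when $f_1=g_1=0$, the proximal parameter satisfies $\beta\max\{\|A\|,\|B\|\}<\sqrt2$, and the relaxation factor satisfies

$$\frac{2\tau^2+2}{2\tau^2+\tau+1}<\gamma<\frac{2\tau+2}{2\tau+1},\qquad \tau\in(0,1).\tag{1.3}$$

They list convergence rates, nonconvex objectives and nonquadratic objectives as future work.

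The range (1.3) has to be corrected first: Sect. 4 gives a divergent convex instance for every pair $(\tau,\gamma)$ in it. We work instead with

$$0\le\tau<1,\qquad 0<\gamma<\gamma_*:=\frac{2(1-\tau)^2}{1-\tau+2\tau^2},\qquad \eta:=\frac{\beta\|M\|}{2}<1.\tag{1.4}$$

The threshold $\gamma_*$ is known from relaxed inertial proximal and Krasnoselskii–Mann iterations [2, 11]. Adapting that theory gives convergence under (1.4) when $f_1=g_1=0$ and a KKT point exists (Proposition 1).

Our main concern is the nonconvex case. The standard analyses of the alternating direction method of multipliers with a fixed penalty [9, 14] allow more general nonsmooth terms than (1.2). However, they need a smooth unconstrained block and a range condition on the matrices, which the examples above generally lack. Other approaches let the penalty grow or depend on the target accuracy [7, 17], or damp the multiplier update [8].

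The closest results are those of Zhang and Luo [15, 16] for smooth objectives over polyhedra. They observed that a plain primal–dual iteration can oscillate, and added a proximal term centered at a slowly moving average of the iterates. For this smoothed method they proved $O(\varepsilon^{-2})$ complexity and, for quadratic problems, linear convergence.

We show that the iteration of [12] needs none of these devices. Let $\kappa$ be the stability modulus of Definition 1, which is finite for polyhedral $\mathcal X,\mathcal Y,g_0$. Suppose that (1.4) holds and

$$\beta L\kappa^2\le c_\tau\,\eta^2(1-\eta)\Big(1-\frac{\gamma}{\gamma_*}\Big),\tag{1.5}$$

where $c_\tau>0$ depends only on $\tau$. We prove the following.

1. From every starting point the KKT residuals are square summable, so the best of the first $N$ is $o(N^{-1/2})$.
2. For polyhedral $\mathcal X,\mathcal Y,g_0$ and bounded sublevel sets, the iterates and multipliers converge if the objective is subanalytic. They converge linearly if it is piecewise quadratic.
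3. The factor $c_\tau(1-\eta)$ in (1.5) cannot be replaced by any number larger than $8$.

When $\kappa<\infty$, condition (1.5) does not limit the amount of nonconvexity. Multiplying $(A,B,b)$ by a positive number changes neither the problem nor $\kappa$. One may therefore fix $\eta$, choose $\beta$ from (1.5), and scale the equation once so that $\beta\|M\|=2\eta$. This choice is independent of the starting point and of the target accuracy.

The complexity order agrees with that of [16]. The advance is that it holds without smoothing, and with a nonsmooth term, inertia and an adaptive step length. To our knowledge, global convergence on this nonconvex polyhedral class was not known for a single-loop primal–dual splitting method that uses none of the devices above.

The proof shows that a regularization of the CDRSM residual is nearly a gradient field. It builds on two earlier ideas. Our potential combines a proximal value with a duality gap, in the manner of Zhang and Luo [15, 16]. As in Davis and Drusvyatskiy [4], the regularized point appears only in the analysis.

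Section 2 introduces the stability modulus. Section 3 states the algorithm and proves convergence. Section 4 presents the divergent examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $P_\Omega$, $\mathcal N_\Omega$ and $\iota_\Omega$ for the projection, normal cone and indicator function of a closed convex set $\Omega$. For a positive definite matrix $H$, let $\langle a,a'\rangle_H=\langle a,Ha'\rangle$, with norm $\|\cdot\|_H$. For $u=(x,y)$ put

$$h_0(u)=f_0(x)+g_0(y),\qquad h_1(u)=f_1(x)+g_1(y),\qquad h=h_0+h_1,$$

$$\mathcal U=\mathcal X\times\mathcal Y,\qquad \mathcal F=\{u\in\mathcal U\mid Mu=b\},\qquad \bar h=h+\iota_{\mathcal F},\qquad h_*=\inf\bar h .$$

Subscripts $x$ and $y$ denote the two blocks of a vector. The limiting subdifferentials are $\partial g=\partial g_0+\nabla g_1$ and $\partial\bar h=\partial(h_0+\iota_{\mathcal F})+\nabla h_1$. A point $u$ is *stationary* if $0\in\partial\bar h(u)$. A pair $(u,\lambda)$ is a *KKT point* if

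$$u\in\mathcal F,\qquad 0\in\partial h_0(u)+\nabla h_1(u)-M^\top\lambda+\mathcal N_{\mathcal U}(u).$$

**Definition 1** Let $\nu>0$. For $a\in\mathbb R^{n_1+n_2}$ and $r=(r_1,r_2)$ with $b+r_2\in M\mathcal U$, let

$$\pi(a,r)=\arg\min_p\Big\{h_0(p+r_1)+\frac\nu2\|p-a\|^2\ \Big|\ p\in\mathcal U,\ Mp=b+r_2\Big\}.$$

The *stability modulus* $\kappa(\nu)\in[1,\infty]$ is the infimum of all $\kappa\ge1$ such that

$$\|\pi(a,r)-\pi(a,0)\|\le\kappa\big(\|r_1\|^2+\|r_2\|^2/\|M\|^2\big)^{1/2}\quad\text{for all such }a,r.\tag{2.1}$$

The map $\pi(\cdot,0)$ is a proximal map and hence nonexpansive. We single out two classes of problems.

- **(P)** The sets $\mathcal X,\mathcal Y$ are polyhedra, and $g_0$ is a maximum of finitely many affine functions.
- **(R)** We have $\mathcal X=\mathbb R^{n_1}$ and $\operatorname{range}B\subset\operatorname{range}A$, and either $\mathcal Y=\mathbb R^{n_2}$ or $g_0=0$.

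The next lemma uses classical polyhedral arguments [6, 13].

**Lemma 1** *Assume (P) or (R).*

(i) *We have $\kappa(\nu)<\infty$ for every $\nu>0$.*

(ii) *There are $r_0,C_0>0$ with the following property. Let $\|r\|<r_0$, $p\in\mathcal U$, $Mp=b+r_2$, $n\in\mathcal N_{\mathcal U}(p)$ and $\xi_y\in\partial g_0(p_y+r_{1,y})$. Then some $p'\in\mathcal F$ satisfies*

$$\|p'-p\|\le C_0\|r\|,\qquad n\in\mathcal N_{\mathcal U}(p'),\qquad \xi_y\in\partial g_0(p'_y).$$

*Proof* Assume (P). Then $p=\pi(a,r)$ if and only if

$$\nu(a-p)\in\partial h_0(p+r_1)+\mathcal N_{\mathcal U}(p)+\operatorname{range}M^\top,\qquad Mp=b+r_2 .$$

The graphs of $\partial h_0$ and $\mathcal N_{\mathcal U}$ are finite unions of polyhedra, so the same is true of the graph of $\pi$. Being single-valued, $\pi$ is affine on each of finitely many polyhedra covering its domain. The domain is convex, so subdividing segments shows that $\pi$ is globally Lipschitz. This proves (i).

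For (ii), consider the conditions $n\in\mathcal N_{\mathcal U}(p')$, $\xi_y\in\partial g_0(p_y')$ and $Mp'=b$ on $p'$. The first defines a face of $\mathcal U$, and the second the projection of a face of the epigraph of $g_0$. They therefore form one of finitely many fixed systems of linear inequalities, and $p$ violates this system by $O(\|r\|)$.

The least violation of an inconsistent system is positive, since it is the attained value of a linear program. Hence the system is consistent when $\|r\|$ is small. By Hoffman's theorem [6], the distance to the solution set of a consistent linear system is at most a constant times the violation. This gives $p'$.

Now assume (R). Put $v_y=-r_{1,y}$ if $\mathcal Y=\mathbb R^{n_2}$ and $v_y=0$ otherwise, and put $v_x=A^\dagger(r_2-Bv_y)$. Since $r_2\in\operatorname{range}A$, we have $Mv=r_2$ and $\|v\|=O(\|r\|)$. Substitute $p=p'+v$ in Definition 1. A translation changes $f_0$ only by an affine function, so $\pi(a,r)=v+\pi(a',0)$ with $\|a'-a\|=O(\|r\|)$ uniformly in $a$. This proves (i). In (ii), take $p'=p-v$. □

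**Remark 1** The modulus is also finite for the ball-constrained Lasso tested in [12], with the least squares term placed in $f_1$. There $f_0=0$, $M=[I\ \ {-I}]$, $b=0$, $\mathcal Y=\mathbb R^{n_2}$, and $\pi(a,r)=(x,x-r_2)$, where

$$x=\arg\min_{\|x'\|\le1}\{\mu\|x'+v\|_1+\nu\|x'-a'\|^2\},\qquad v=r_{1,y}-r_2,\quad a'=\tfrac12(a_x+a_y+r_2).$$

The point $x$ is nonexpansive in $a'$ and continuous in $v$. Fix $a'$, let $\|v\|\le\frac12$, and let $I$ be the zero set of $x+v$. Then $x_I=-v_I$. The remaining part of $x$ is the projection of the corresponding part of $a'-\frac{\mu}{2\nu}\operatorname{sign}(x+v)$ onto the ball of radius $(1-\|v_I\|^2)^{1/2}$. Thus $x$ is a continuous selection of finitely many $2$-Lipschitz functions of $v$, and is itself $2$-Lipschitz. For $\|v\|>\frac12$ we have $\|x(v)-x(0)\|\le2\le4\|v\|$.

**Definition 2** The function $\bar h$ has the *Łojasiewicz property* if, for each stationary point $\bar u$, there are $\vartheta\in[\frac12,1)$ and $C>0$ such that

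$$\max\{h(q)-h(\bar u),0\}^{\vartheta}\le C\operatorname{dist}(0,\partial\bar h(q))\quad\text{for all }q\in\mathcal F\text{ near }\bar u.\tag{2.2}$$

Our $\bar h$ has a closed domain and is continuous on it, so the following known results apply.

**Lemma 2** (i) ([3, Theorem 3.1]) *If $\bar h$ is subanalytic, in particular if it is semialgebraic, then it has the Łojasiewicz property.*

(ii) ([10, Corollary 5.2]) *If $\bar h$ is a minimum of finitely many functions, each the sum of a possibly indefinite quadratic and a proper closed polyhedral function, then it has this property with $\vartheta=\frac12$.*

Part (ii) covers class (P) when $f_1$ and $g_1$ are piecewise quadratic, by which we mean quadratic on each of finitely many polyhedra covering the space.

## 3 The Algorithm and Its Convergence Analysis

We first recall the method. We then construct a potential for its residual and use it to prove convergence.

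### 3.1 Algorithm

The following iteration is that of [12], applied to the functions (1.2). Its subproblems are strongly convex because $\beta L<1$.

**Algorithm 1** (Partially inertial CDRSM). Choose $\tau\in[0,1)$, $\gamma>0$ and $\beta>0$ with $\beta L<1$. Choose $x^0=x^1$, $\lambda^0=\lambda^1$, $y^1$ and $\zeta^1\in\partial g(y^1)$. For $k=1,2,\dots$ do the following.

1. Extrapolate and predict the multiplier:
$$\tilde x^k=x^k+\tau(x^k-x^{k-1}),\quad \tilde\lambda^k=\lambda^k+\tau(\lambda^k-\lambda^{k-1}),\quad \bar\lambda^k=\tilde\lambda^k-\beta(A\tilde x^k+By^k-b).$$

2. Compute $D_k=(e_x^k,e_y^k,e_\lambda^k)$ and $\alpha_k$, with $\alpha_k=1$ if $D_k=0$:
$$\begin{aligned}
e_x^k&=\tilde x^k-P_{\mathcal X}[\tilde x^k-\beta(\nabla f(\tilde x^k)-A^\top\bar\lambda^k)],\\
e_y^k&=y^k-P_{\mathcal Y}[y^k-\beta(\zeta^k-B^\top\bar\lambda^k)],\\
e_\lambda^k&=\tilde\lambda^k-\bar\lambda^k-\beta(Ae_x^k+Be_y^k),\\
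\alpha_k&=\big(\|e_x^k\|^2+\|e_y^k\|^2+\langle\tilde\lambda^k-\bar\lambda^k,e_\lambda^k\rangle\big)/\|D_k\|^2 .
\end{aligned}$$

3. With $\omega_x^k=\tilde x^k+\beta\nabla f(\tilde x^k)-\gamma\alpha_ke_x^k$ and $\omega_y^k=y^k+\beta\zeta^k-\gamma\alpha_ke_y^k$, set
$$\begin{aligned}
x^{k+1}&=\arg\min_x\{f(x)+\tfrac1{2\beta}\|x-\omega_x^k\|^2\},&\lambda^{k+1}&=\tilde\lambda^k-\gamma\alpha_ke_\lambda^k,\\
y^{k+1}&=\arg\min_y\{g(y)+\tfrac1{2\beta}\|y-\omega_y^k\|^2\},&\zeta^{k+1}&=(\omega_y^k-y^{k+1})/\beta .
\end{aligned}$$

We write $u^k=(x^k,y^k)$ and $w^k=(x^k,y^k,\lambda^k)$. The usual projection residual of the KKT system at $(\tilde x^k,y^k,\bar\lambda^k)$ is $(e_x^k,e_y^k,\tilde\lambda^k-\bar\lambda^k)$. Its norm and $\|D_k\|$ differ by a factor of at most $1+2\eta$, so we call $D_k$ the KKT residual.

### 3.2 Convergence Analysis

Assume (1.4) and $\beta L\le\frac14$. Except in Proposition 1, assume also that $L>0$ and

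$$\kappa:=\kappa(\nu)<\infty,\qquad\text{where }\ \nu:=\frac{28L}{1-\tau}.$$

The algorithm depends on $\beta$ only through $\beta f,\beta g,\beta M$ and $\beta b$. Passing to these data multiplies $L$ and $\nu$ by $\beta$ and leaves $\kappa$ unchanged. **In the lemmas and proofs we therefore take $\beta=1$**, so that $\|M\|=2\eta$ and $L\le\frac14$.

Let $\Pi$ be the orthogonal projection that sets the $y$-block of a vector $(x,y,\lambda)$ to zero. Put

$$H=I-\tau\Pi,\qquad \epsilon=\frac\nu2=\frac{14L}{1-\tau},\qquad \bar\kappa=\frac\kappa\eta,\qquad \theta=1-\frac\gamma{\gamma_*}.$$

The letters $C,C_1,C_2$ denote positive constants that depend **only on $\tau$**. The value of $C$ may change from line to line.

For $\mathbf z=(z,\lambda)$, define the Lipschitz maps

$$\begin{gathered}
u=(I+\partial h_0)^{-1}z,\qquad \xi=z-u\in\partial h_0(u),\qquad \bar\lambda=\lambda-(Mu-b),\\
p=P_{\mathcal U}[u-\xi-\nabla h_1(u)+M^\top\bar\lambda],\qquad D(\mathbf z)=(e,e_\lambda)=(u-p,\ Mp-b).
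\end{gathered}$$

For some $n\in\mathcal N_{\mathcal U}(p)$ we then have

$$e=\xi+\nabla h_1(u)+n-M^\top\bar\lambda,\qquad z=p+\xi+e,\qquad \lambda=\bar\lambda+e_\lambda+Me.\tag{3.1}$$

If $D(\mathbf z)=0$, then $(u,\lambda)$ is a KKT point, and every KKT point arises in this way. The quadratic form $\varphi(D)=\|e\|^2+\|e_\lambda\|^2+\langle Me,e_\lambda\rangle$ satisfies

$$(1-\eta)\|D\|^2\le\varphi(D)\le(1+\eta)\|D\|^2 .\tag{3.2}$$

To express Algorithm 1 in these terms, set

$$\mathbf z^k=\big(x^k+\nabla f_0(x^k),\ y^k+\zeta^k-\nabla g_1(y^k),\ \lambda^k\big),\qquad \mathbf m_k=\Pi(\mathbf z^k-\mathbf z^{k-1}),\qquad \tilde{\mathbf z}^k=\mathbf z^k+\tau\mathbf m_k,$$

with $\mathbf m_1=0$. We have $u(\mathbf z^k)=u^k$. Since $\nabla f_0$ is affine, we also have $u(\tilde{\mathbf z}^k)=(\tilde x^k,y^k)$. Hence $D_k=D(\tilde{\mathbf z}^k)$ and $\varphi(D_k)=\alpha_k\|D_k\|^2$. Write

$$t_k=\gamma\alpha_k\in[\gamma(1-\eta),4],\qquad \delta_k=t_k\|D_k\|,\qquad \mathbf d_k=\tilde{\mathbf z}^k-\mathbf z^{k+1}.$$

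The optimality conditions in Step 3 read

$$\mathbf d_k=t_kD_k+\big(\nabla h_1(u^{k+1})-\nabla h_1(\tilde x^k,y^k),\ 0\big).$$

Since $u(\cdot)$ is nonexpansive, the last vector has norm at most $L\|\mathbf d_k\|$. Therefore

$$\|\mathbf d_k\|\le2\delta_k,\qquad \|\mathbf d_k-t_kD_k\|\le2L\delta_k,\qquad \mathbf m_{k+1}=\tau\mathbf m_k-\Pi\mathbf d_k.\tag{3.3}$$

In the next two lemmas, $\Delta$ denotes the difference of a quantity at two arbitrary points.

**Lemma 3** *We have*

$$\langle\Delta\mathbf z,\Delta D\rangle\ge\varphi(\Delta D)-\frac\epsilon2\|\Delta\mathbf z\|_H^2 .\tag{3.4}$$

*Proof* By (3.1) and the relations $\Delta e=\Delta u-\Delta p$ and $\Delta e_\lambda=M\Delta p$,

$$\begin{aligned}
\langle\Delta\mathbf z,\Delta D\rangle-\varphi(\Delta D)&=\langle\Delta p,\Delta e\rangle+\langle\Delta\xi,\Delta u-\Delta p\rangle+\langle\Delta\bar\lambda,M\Delta p\rangle\\
&=\langle\Delta\xi,\Delta u\rangle+\langle\Delta n,\Delta p\rangle+\langle\Delta\nabla h_1(u),\Delta p\rangle .
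\end{aligned}$$

The first two terms are nonnegative. The maps $z\mapsto u$ and $z\mapsto u-\xi$ are nonexpansive, and $\|M\|\le2$. Thus $\|\Delta p\|\le6\|\Delta z\|+2\|\Delta\lambda\|\le7\|\Delta\mathbf z\|$. The third term is therefore at least $-7L\|\Delta\mathbf z\|^2\ge-\frac\epsilon2\|\Delta\mathbf z\|_H^2$. □

**Lemma 4** *For each $\mathbf z$ there is a unique point $J\mathbf z$ such that*

$$D(J\mathbf z)=\epsilon HR(\mathbf z),\qquad\text{where }R(\mathbf z):=\mathbf z-J\mathbf z.\tag{3.5}$$

*Moreover, $\|\Delta J\|_H\le2\|\Delta\mathbf z\|_H$ and $\|\Delta R\|_H\le\|\Delta\mathbf z\|_H$.*

*Proof* By (3.4), the continuous map $D+\epsilon H$ is strongly monotone and hence bijective. This defines $J$. Applying (3.4) at two values of $J$ gives $\langle\Delta J,\Delta\mathbf z\rangle_H\ge\frac12\|\Delta J\|_H^2$, which implies both bounds. □

We now construct the potential. With the quantities in (3.1), put

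$$s=\xi+\nabla h_1(p)+n-M^\top\bar\lambda=e+\nabla h_1(p)-\nabla h_1(u),$$

so that $\|s-e\|\le L\|e\|$. Define

$$\begin{aligned}
\mathcal L(\mathbf z)&=h_0(u)+h_1(p)-\langle\xi,e\rangle-\langle\bar\lambda,e_\lambda\rangle,\\
\mathcal S(\mathbf z)&=\min_{q'\in\mathcal F}\Big\{h(q')-\langle s,q'-p\rangle+\frac\nu2\|q'-p\|^2\Big\}.
\end{aligned}$$

Since $\nu>L$, the minimum is attained at a unique point $q=q(\mathbf z)$, and

$$s+\nu(p-q)\in\partial\bar h(q).\tag{3.6}$$

Finally, let

$$\Psi=2\mathcal S-\mathcal L,\qquad V(\mathbf z)=\frac2\epsilon\big(\Psi(J\mathbf z)-h_*\big)+\|R(\mathbf z)\|_H^2 .$$

The next lemma is the main step. It shows that $V$ can replace the squared distance to a solution used in the convex theory.

**Lemma 5** *For all $\mathbf z$ and $\mathbf a$,*

$$\|p(\mathbf z)-q(\mathbf z)\|\le2\bar\kappa\|D(\mathbf z)\|,\tag{3.7}$$

$$V(\mathbf z)\ge\frac2\epsilon\big(h(q(J\mathbf z))-h_*\big)\ge0,\tag{3.8}$$

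$$V(\mathbf z+\mathbf a)\le V(\mathbf z)+2\langle R(\mathbf z),\mathbf a\rangle_H+\|\mathbf a\|_H^2+C\epsilon\bar\kappa\big(\|R(\mathbf z)\|+\|\mathbf a\|\big)\|\mathbf a\| .\tag{3.9}$$

*Proof* Put $a=p+s/\nu$. We have $\xi\in\partial h_0(p+e)$ and $Mp=b+e_\lambda$. The definition of $s$ and (3.6) therefore give

$$p=\pi\big(a-\nabla h_1(p)/\nu,\ D\big),\qquad q=\pi\big(a-\nabla h_1(q)/\nu,\ 0\big).$$

By (2.1), $\|p-q\|\le\bar\kappa\|D\|+(L/\nu)\|p-q\|$. This proves (3.7).

For $q'\in\mathcal F$ we have

$$\begin{aligned}
h_0(q')&\ge h_0(u)-\langle\xi,e\rangle+\langle\xi,q'-p\rangle,\\
h_1(q')&\ge h_1(p)+\langle\nabla h_1(p),q'-p\rangle-\tfrac L2\|q'-p\|^2,\\
0&\ge\langle n,q'-p\rangle,\\
0&=-\langle\bar\lambda,e_\lambda\rangle-\langle M^\top\bar\lambda,q'-p\rangle .
\end{aligned}\tag{3.10}$$

Adding these relations shows that $\mathcal S\ge\mathcal L$. Completing the square in $\mathcal S$ then gives

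$$\Psi\ge\mathcal S\ge h(q)-\frac{\|s\|^2}{2\nu}.$$

At the point $J\mathbf z$, (3.5) yields $\|s\|^2\le2\|e\|^2\le2\epsilon^2\|R(\mathbf z)\|_H^2$. Since $\nu=2\epsilon$, (3.8) follows.

To prove (3.9), let $\sigma\in[0,1]$, $\hat{\mathbf z}=J(\mathbf z+\sigma\mathbf a)$ and $R=R(\mathbf z+\sigma\mathbf a)$. Evaluate $u,p,q,s,D,\mathcal L,\mathcal S$ and the related quantities at $\hat{\mathbf z}$. All functions differentiated below are Lipschitz in $\sigma$. A dot denotes the derivative, which exists almost everywhere.

The function $\sigma'\mapsto h_0(u(\sigma'))-\langle\xi(\sigma),u(\sigma')\rangle$ is minimal at $\sigma'=\sigma$. Hence the derivative of $h_0(u)$ is $\langle\xi,\dot u\rangle$. In the same way, $\langle n,\dot p\rangle=0$. It follows that

$$\dot{\mathcal L}=\langle s,\dot p\rangle-\langle e,\dot\xi\rangle-\langle e_\lambda,\dot{\bar\lambda}\rangle .$$

Next, $\mathcal S+\|s\|^2/(2\nu)$ is the Moreau envelope $\min_{q'}\{\bar h(q')+\frac\nu2\|q'-a\|^2\}$ at $a=p+s/\nu$. Since $\bar h+\frac L2\|\cdot\|^2$ is convex and $\nu>L$, this envelope is continuously differentiable with gradient $\nu(a-q)$; see [4]. Hence

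$$\dot{\mathcal S}=\langle s,\dot p\rangle+\langle p-q,\dot s+\nu\dot p\rangle .$$

Combining the two derivatives with the last two identities in (3.1), we obtain

$$\dot\Psi-\langle D,\dot{\hat{\mathbf z}}\rangle=\langle s-e,\dot p\rangle-\langle e,\dot e\rangle-\langle e_\lambda,\dot e_\lambda+M\dot e\rangle+2\langle p-q,\dot s+\nu\dot p\rangle .\tag{3.11}$$

By Lemma 4 and the Lipschitz bounds in the proof of Lemma 3,

$$\|\dot u\|+\|\dot p\|\le C\|\mathbf a\|,\qquad \|\dot D\|\le C\epsilon\|\mathbf a\|,\qquad \|\dot s\|\le\|\dot e\|+L(\|\dot u\|+\|\dot p\|)\le C\epsilon\|\mathbf a\|.$$

Together with (3.7), these bound the right side of (3.11) by $C\epsilon\bar\kappa\|D\|\|\mathbf a\|$. Since $D=\epsilon HR$ and $\dot{\hat{\mathbf z}}+\dot R=\mathbf a$, we get

$$\frac{d}{d\sigma}V(\mathbf z+\sigma\mathbf a)\le2\langle R,\mathbf a\rangle_H+C\epsilon\bar\kappa\|R\|\|\mathbf a\| .$$

Lemma 4 gives $\|R-R(\mathbf z)\|_H\le\sigma\|\mathbf a\|_H$. Integration over $[0,1]$ proves (3.9). □

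To account for inertia, we evaluate $V$ at the shifted points

$$\mathbf v^k=\mathbf z^k+\frac{\tau}{1-\tau}\mathbf m_k=\tilde{\mathbf z}^k+\rho\,\mathbf m_k,\qquad \rho:=\frac{\tau^2}{1-\tau}.$$

By (3.3), $\mathbf v^{k+1}=\mathbf v^k-H^{-1}\mathbf d_k$. Write $R_k=R(\mathbf v^k)$.

**Lemma 6** *There is $c_\tau\in(0,\frac14]$, depending only on $\tau$, such that (1.5) implies the following. For some $\rho'\ge0$, the nonnegative sequence $\Phi_k=V(\mathbf v^k)+(\rho+\rho')\|\mathbf m_k\|^2$ satisfies*

$$\Phi_{k+1}\le\Phi_k-\frac\theta\gamma\delta_k^2-\frac{\epsilon t_k}2\|R_k\|_H^2-\epsilon\|\mathbf m_k\|^2,\qquad k\ge1.\tag{3.12}$$

*Proof* We drop the index $k$ and write $\mathbf m^+=\mathbf m_{k+1}$. Put

$$\tilde R=\tilde{\mathbf z}^k-J\mathbf v^k=R-\rho\mathbf m,\qquad T=V(\mathbf v^{k+1})-V(\mathbf v^k)+\rho(\|\mathbf m^+\|^2-\|\mathbf m\|^2).$$

Since $(1+2\rho)/(1-\tau)=2/\gamma_*\ge1$, expanding $\mathbf m^+=\tau\mathbf m-\Pi\mathbf d$ gives

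$$\begin{aligned}
&-2\rho\langle\mathbf m,\mathbf d\rangle+\|\mathbf d\|_{H^{-1}}^2+\rho(\|\mathbf m^+\|^2-\|\mathbf m\|^2)\\
&\qquad=\frac2{\gamma_*}\|\Pi\mathbf d\|^2+\|\mathbf d-\Pi\mathbf d\|^2-\rho\frac{1+\tau}{1-\tau}\|\mathbf m^+-\mathbf m\|^2\le\frac2{\gamma_*}\|\mathbf d\|^2 .
\end{aligned}$$

Apply (3.9) with $\mathbf a=-H^{-1}\mathbf d$, and then use (3.3) and $L\le\epsilon$. This yields

$$\begin{aligned}
T&\le-2\langle\tilde R,\mathbf d\rangle+\frac2{\gamma_*}\|\mathbf d\|^2+C\epsilon\bar\kappa(\|R\|+\delta)\delta\\
&\le-2t\langle\tilde R,D\rangle+\frac2{\gamma_*}\delta^2+C\epsilon\bar\kappa(\|R\|+\delta)\delta+C\epsilon\|\mathbf m\|\delta .
\end{aligned}\tag{3.13}$$

Next apply (3.4) to $\tilde{\mathbf z}^k$ and $J\mathbf v^k$. By (3.5) and (3.2),

$$\begin{aligned}
\langle\tilde R,D\rangle&\ge\varphi(D-\epsilon HR)+\epsilon\langle\tilde R,R\rangle_H-\frac\epsilon2\|\tilde R\|_H^2\\
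&\ge\varphi(D)-4\epsilon\|D\|\|R\|+\frac\epsilon2\big(\|R\|_H^2-\rho^2\|\mathbf m\|_H^2\big).
\end{aligned}$$

The choice of $\alpha_k$ means that $t\varphi(D)=\delta^2/\gamma$. Substituting into (3.13), and using $t\le4$ and $\bar\kappa\ge1$, we find

$$T\le-\frac{2\theta}\gamma\delta^2-\epsilon t\|R\|_H^2+C_1\epsilon\big(\bar\kappa\|R\|\delta+\bar\kappa\delta^2+\|\mathbf m\|^2\big).$$

Young's inequality and convexity of the squared norm give, respectively,

$$C_1\bar\kappa\|R\|\delta\le\frac t2\|R\|_H^2+\frac{C_1^2\bar\kappa^2}{2(1-\tau)t}\delta^2,\qquad \|\mathbf m^+\|^2\le\tau\|\mathbf m\|^2+\frac{4\delta^2}{1-\tau}.$$

Take $\rho'=(C_1+1)\epsilon/(1-\tau)$. Using $t\le4$ and $\bar\kappa\ge1$ again, we arrive at

$$\Phi_{k+1}-\Phi_k\le-\Big(\frac{2\theta}\gamma-\frac{C_2\epsilon\bar\kappa^2}{t}\Big)\delta^2-\frac{\epsilon t}2\|R\|_H^2-\epsilon\|\mathbf m\|^2 .$$

Set $c_\tau=\min\{\frac14,\frac{1-\tau}{14C_2}\}$. Then (1.5) gives $C_2\epsilon\bar\kappa^2\le(1-\eta)\theta$. Since $t\ge\gamma(1-\eta)$, (3.12) follows. □

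Note that (1.5) with this $c_\tau$ implies the standing assumption $\beta L\le\frac14$. We can now prove the main result.

**Theorem 1** *Let problem (1.1)–(1.2) be feasible with a finite infimum. Let $L>0$ and $\kappa=\kappa(28L/(1-\tau))<\infty$; finiteness is automatic under (P) or (R). Suppose that (1.4) and (1.5) hold, with $c_\tau$ from Lemma 6. Then, for every starting point, Algorithm 1 has the following properties.*

(i) *We have $\sum_k\|D_k\|^2<\infty$ and $\min_{k\le N}\|D_k\|=o(N^{-1/2})$. Every cluster point of $\{u^k\}$ is stationary, and every cluster point of $\{w^k\}$ is a KKT point. If $\bar h$ has bounded sublevel sets, then $\{u^k\}$ is bounded.*

(ii) *Suppose that (P) or (R) holds, and that $\bar h$ has bounded sublevel sets and the Łojasiewicz property. Then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $\{w^k\}$ converges to a KKT point.*

(iii) *If, in (ii), the property holds with $\vartheta=\frac12$, then the convergence is R-linear. This is the case under (P) when $f_1,g_1$ are piecewise quadratic and $\bar h$ has bounded sublevel sets.*

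*Proof* In this proof, $C'$ denotes constants independent of $k$. Put

$$\Gamma_k=\big(\delta_k^2+\|R_k\|^2+\|\mathbf m_k\|^2\big)^{1/2},\qquad E_k=h_*+\frac\epsilon2\Phi_k,\qquad q^k=q(J\mathbf v^k).$$

By (3.12) and (3.8),

$$\Gamma_k^2\le C'(E_k-E_{k+1}),\qquad h_*\le h(q^k)\le E_k.\tag{3.14}$$

Thus $E_k$ decreases to a limit $E_\infty$, and $\sum_k\Gamma_k^2<\infty$. More precisely, (3.12) gives

$$\sum_{k\ge1}\|D_k\|^2\le\frac{V(\mathbf z^1)}{\theta\gamma(1-\eta)^2}.$$

The rate follows from $\min_{k\le N}\|D_k\|^2\le\frac2N\sum_{k\ge N/2}\|D_k\|^2$.

We have $\mathbf z^k-J\mathbf v^k=R_k-\frac\tau{1-\tau}\mathbf m_k$ and $\|D(J\mathbf v^k)\|\le\epsilon\|R_k\|$. Hence (3.6) and (3.7) imply

$$\|u^k-q^k\|+\operatorname{dist}(0,\partial\bar h(q^k))\le C'\Gamma_k\to0 .\tag{3.15}$$

The graph of $\partial\bar h$ is closed, so cluster points of $\{u^k\}$ are stationary. If the sublevel sets are bounded, then (3.14) and (3.15) show that $\{q^k\}$ and $\{u^k\}$ are bounded.

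Along any convergent subsequence of $\{w^k\}$, the points $\mathbf z^k$ are bounded, because $\partial h_0$ is locally bounded. Their cluster points are zeros of $D$, since $\mathbf m_k\to0$ and $D_k\to0$. This proves (i).

For (ii), we first bound the gap $\mathcal S-\mathcal L$. At a point with $\|D\|<r_0$, apply Lemma 1(ii) with $r=D$, and take $q'=p'$ in (3.10). The inequalities for $g_0$ and for $n$ become equalities. Those for the smooth functions $f_0$ and $h_1$ have slack $O(\|D\|^2)$. Using $p'$ as a trial point in the definition of $\mathcal S$, we obtain

$$\mathcal S-\mathcal L\le C'\|D\|^2.$$

Also $\mathcal S\le h(q)+C'\|D\|^2$ by (3.7). Both estimates apply at $J\mathbf v^k$ for large $k$. Since $\Psi=\mathcal S+(\mathcal S-\mathcal L)$, they give

$$h(q^k)\le E_k\le h(q^k)+C'\Gamma_k^2 .\tag{3.16}$$

In particular, $h(q^k)\to E_\infty$.

We finish with the Łojasiewicz argument, as in [1]. The cluster set of $\{q^k\}$ is compact and consists of stationary points at which $h=E_\infty$. Cover it by finitely many neighborhoods on which (2.2) holds, and let $\vartheta$ be the largest of their exponents. By (3.15), (3.16) and $2\vartheta\ge1$,

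$$(E_k-E_\infty)^\vartheta\le C'\Gamma_k\quad\text{for all large }k.\tag{3.17}$$

If $E_k=E_\infty$ for some $k$, then $\Gamma_j=0$ for all $j\ge k$. Otherwise concavity, (3.14) and (3.17) give, for large $k$,

$$(E_k-E_\infty)^{1-\vartheta}-(E_{k+1}-E_\infty)^{1-\vartheta}\ge(1-\vartheta)\frac{E_k-E_{k+1}}{(E_k-E_\infty)^\vartheta}\ge\frac{\Gamma_k}{C'} .$$

Moreover, $\|\mathbf z^{k+1}-\mathbf z^k\|=\|\tau\mathbf m_k-\mathbf d_k\|\le3\Gamma_k$. In both cases, therefore,

$$\sum_{j\ge k}\|\mathbf z^{j+1}-\mathbf z^j\|\le C'(E_k-E_\infty)^{1-\vartheta}\quad\text{for all large }k.\tag{3.18}$$

So $\{\mathbf z^k\}$ has finite length and converges to a zero of $D$. Since $w^k$ is a nonexpansive function of $\mathbf z^k$, (ii) follows.

If $\vartheta=\frac12$, then (3.14) and (3.17) give $E_k-E_\infty\le C'(E_k-E_{k+1})$ for large $k$. Thus $E_k-E_\infty$ decays geometrically, and (3.18) yields R-linear convergence. The last assertion of (iii) follows from Lemma 2(ii). □

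In the setting of [12], the same computation needs neither $\kappa$ nor (1.5). It then reduces to an argument of the type used in [2, 11] and gives a corrected form of [12, Theorem 1].

**Proposition 1** *Suppose that $f_1=g_1=0$, that a KKT point exists, and that (1.4) holds. Then $\{w^k\}$ converges to a KKT point, and $\min_{k\le N}\|D_k\|=o(N^{-1/2})$.*

*Proof* Let $\mathbf z^*$ be any zero of $D$. Take $L=\epsilon=0$, $J\equiv\mathbf z^*$ and $V=\|\cdot-\mathbf z^*\|_H^2$. Then (3.4) and (3.5) hold, and (3.9) is an identity without its last term. The proof of Lemma 6 shows that

$$\|\mathbf v^k-\mathbf z^*\|_H^2+\rho\|\mathbf m_k\|^2$$

decreases by at least $2\theta\delta_k^2/\gamma$ at each step. Hence $\sum_k\|D_k\|^2<\infty$, which gives the rate, and $\mathbf m_k\to0$ by (3.3).

It follows that $\|\mathbf v^k-\mathbf z^*\|_H$ converges for every zero $\mathbf z^*$, and that every cluster point of the bounded sequence $\{\mathbf v^k\}$ is a zero. Taking such a cluster point as $\mathbf z^*$ shows that $\mathbf v^k$, and hence $\mathbf z^k$, converges to it. □

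## 4 Divergent Examples

One family of linear examples tests both (1.5) and the range of $\gamma$.

**Theorem 2** *Let $\tau\in[0,1)$, $\gamma>0$, $\beta>0$ and $\eta\in(0,1)$. Let $\chi\ge0$ satisfy $\chi>8(1-\gamma/\gamma_*)$. For every sufficiently large $\kappa$, there is an instance of class (P) with stability modulus $\kappa$, a unique KKT point, and*

$$f=-\tfrac L2\|\cdot\|^2,\qquad g=0,\qquad \mathcal F=\{0\},\qquad \beta\|M\|=2\eta,\qquad \beta L\kappa^2=\chi\eta^2,$$

*on which Algorithm 1, from a suitable starting point, satisfies $\|w^k\|\to\infty$ and $\|D_k\|\to\infty$.*

*Proof* By scaling, take $\beta=1$. Let $\mathcal X=\mathbb R^2$, $\mathcal Y=\mathbb R$, $f_0=g_0=0$, $\omega=2\eta/\kappa$ and $L=\chi\omega^2/4$. Impose the equations $\omega x=0$ and $2\eta y=0$. Then $\pi(a,r)=M^{-1}r_2$, so the modulus is $\|M\|\|M^{-1}\|=\kappa$ for every $\nu$. The only KKT point is the origin.

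Start $y$ and its multiplier at zero, where they remain. Identify $\mathbb R^2$ with $\mathbb C$. On the remaining variables $\mathbf z=(x,\lambda)\in\mathbb C^2$, the iteration is $\mathbf z^{k+1}=(I-t_kG)\tilde{\mathbf z}^k$, where

$$G=\begin{pmatrix}(1-L)^{-1}&0\\0&1\end{pmatrix}D,\qquad D=\begin{pmatrix}\omega^2-L&-\omega\\ \omega(1+L-\omega^2)&\omega^2\end{pmatrix}.$$

We have $\det D=\omega^2$, $\det G=\omega^2/(1-L)$ and $\operatorname{tr}G=2\omega^2-L+O(\omega^4)$. For small $\omega$, the matrix $G$ therefore has an eigenvalue

$$\mu=i\omega+(1-\chi/8)\omega^2+O(\omega^3).$$

Let $\mathbf z^0=\mathbf z^1$ be a corresponding eigenvector. The iterates stay on its complex line, say $\mathbf z^k=a_k\mathbf z^1$. The quotient defining $\alpha_k$ is invariant under complex scaling, and on these variables it lies within $\omega/2$ of $1$. Hence $t_k$ equals a real constant $t=\gamma+O(\omega)$ whenever $D_k\ne0$. Its value is irrelevant when $D_k=0$. Thus

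$$a_{k+1}=(1-t\mu)\big((1+\tau)a_k-\tau a_{k-1}\big),\qquad a_0=a_1=1 .$$

As $\omega\to0$, the characteristic roots tend to $1$ and $\tau$. Write the first as $\exp(v)$, with $v=O(\omega)$. Taking logarithms in the characteristic equation gives

$$\log(1-t\mu)=2v-\log\big((1+\tau)\exp(v)-\tau\big)=(1-\tau)v+\tfrac12\tau(1+\tau)v^2+O(\omega^3).$$

Solving for $v$, we find $(1-\tau)v=-t\mu-(t\mu)^2/\gamma_*+O(\omega^3)$. Therefore

$$(1-\tau)\operatorname{Re}v=\gamma\omega^2\Big(\frac\chi8-1+\frac\gamma{\gamma_*}\Big)+O(\omega^3),$$

which is positive for small $\omega$. This root has a nonzero coefficient in $a_k$, because $a_0=a_1\neq0$ and the other root differs from $1$. Hence $|a_k|\to\infty$. Since $\mathbf z^{k+1}=(1-t\mu)\tilde{\mathbf z}^k$ and $D$ is invertible, $\|D_k\|\to\infty$ as well. □

For $\gamma<\gamma_*$, Theorem 2 shows that Theorem 1 fails if $c_\tau(1-\eta)$ in (1.5) is replaced by any number larger than $8$. For fixed $\tau$ and $\eta$, the dependence of (1.5) on $L$, $\kappa$ and $\gamma_*-\gamma$ is thus optimal in order.

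**Corollary 1** *For every $\tau\in[0,1)$, $\gamma>\gamma_*$ and $\eta\in(0,1)$, Algorithm 1 diverges from some starting point on an instance with $f=g=0$ and a unique KKT point. In particular, [12, Theorem 1] fails for every pair $(\tau,\gamma)$ satisfying (1.3).*

*Proof* Take $\chi=0$ in Theorem 2. The instance has $\beta\max\{\|A\|,\|B\|\}=2\eta$, so it meets the assumptions of [12], with $K=0$ and $d=0$, when $\eta<1/\sqrt2$. Finally, for $\tau>0$,

$$(1+\tau^2)(1-\tau+2\tau^2)-(1-\tau)^2(1+\tau+2\tau^2)=2\tau^2(1+\tau)>0,$$

so the left endpoint of (1.3) exceeds $\gamma_*$. □

**Remark 2** The proof in [12] applies Young's inequality with the weight

$$\frac{2\tau^2+2-\gamma(2\tau^2+\tau+1)}{2(2-\gamma)\tau}.$$

This weight must be positive, but it is negative throughout (1.3). Corollary 1 is a worst-case statement and does not conflict with the convergence observed on the test problems of [12].

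**Remark 3** The condition $\eta<1$ cannot be relaxed either. Take $L=0$ and $\omega=2\eta\ge2$ in the example. The matrix $D$ is invertible, and $\varphi$ vanishes at some nonzero vector. Started at the preimage of that vector, the method has $\alpha_k=0$ for all $k$ and remains at a point that is not a KKT point.

## 5 Conclusion

We extended the convergence theory of the partially inertial CDRSM to nonconvex and nonquadratic objectives of the form (1.2), without changing the iteration. If the stability modulus is finite and (1.4)–(1.5) hold, the KKT residuals are square summable from every starting point. For polyhedral sets and nonsmooth terms, with bounded sublevel sets, the primal–dual sequence converges for subanalytic objectives and converges linearly for piecewise quadratic ones. The bound (1.5) has the optimal order in the modulus.

Some limitations remain. We have not optimized $c_\tau$, and $\kappa$ may be hard to compute, so an adaptive rule for scaling the equation would be useful. We have also not established that the modulus is finite for constrained models with isotropic total variation or the nuclear norm. Those models are covered when $f_1=g_1=0$ and a KKT point exists, but their nonconvex and nonquadratic versions remain open.
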